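# The price of bias reduction for optimality gap estimators in two-stage stochastic linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Partitioning a sample by minimum-weight matching can halve the bias of a two-replication optimality gap estimator. In this paper, we determine what such a gain costs on other problems. We consider splitting rules that do not depend on the objective. The *price* of a rule is the largest factor by which it increases the bias of random partitioning on a two-stage stochastic linear program. For nonatomic distributions, the price of a partition into equal halves is exactly a maximal likelihood ratio, so no such partition improves on the random one uniformly. For the uniform distribution on a cube of fixed dimension $d$ and each large even sample size $n$, we construct a program with $O(n)$ variables and constraints on which matching raises the bias from exponentially small to a constant. For the same distribution, we then allow each subproblem $n/2+s$ weighted scenarios. Averaged over a family of newsvendor problems, the best rule of price at most $K$ leaves a fraction of the partitioning bias of order $(1+\log K+s^2/n)^{-1/d}$, provided the expression in parentheses is at most a small multiple of $n$. This fraction can vanish without harm to any problem if and only if $s/\sqrt n\to\infty$. We give a simple procedure that achieves this and yields an asymptotically valid confidence interval.

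**Keywords** Stochastic programming · Optimality gap estimation · Bias reduction · Lower bounds · Convex order

**Mathematics Subject Classification** 90C15 · 65C05 · 60E15

## 1 Introduction

In this paper, we ask how far the bias of optimality gap estimators can be reduced by dividing a sample carefully, when a gain on one problem must not cause a large loss on another. We study problems of the form

$$
z^*=\min_{x\in X}\mathbb E f(x,\tilde\xi), \tag{SP}
$$

where $f$ is the cost of a two-stage linear program and $\tilde\xi$ has distribution $P$ on $[0,1]^d$. A candidate solution $\hat x\in X$ has optimality gap $\mathscr G=\mathbb Ef(\hat x,\tilde\xi)-z^*$, and sampling-based estimators of $\mathscr G$ are biased upward [9].

The Single Replication Procedure (SRP) of Bayraksan and Morton [1] estimates $\mathscr G$ from one problem with $n$ scenarios. Their Averaged Two-Replication Procedure (A2RP) divides the sample at random and solves two problems with $n/2$ scenarios, which adds bias. Stockbridge and Bayraksan [14] choose the halves by minimum-weight matching instead. Their procedure, A2RP-B, asymptotically removes the added bias on a newsvendor problem, and it lowers the bias on all of their test problems. They do not show that it never raises the bias, and they ask what other ways of partitioning can achieve.

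We consider all rules that divide the sample without looking at $f$. The *price* of a rule is the worst-case ratio of its bias to that of A2RP, over all two-stage linear programs with the given $P$ and $n$. A rule of price one is called *safe*. We prove four results.

1. For nonatomic $P$, the price of a partition into equal halves is the essential supremum of the likelihood ratio between a half and an i.i.d. sample. One first-stage variable suffices to approach it. Hence a partition that lowers the bias on some problem raises it on another (Theorem 1).
2. The loss need not be confined to negligible biases. For uniform $P$ and every large even $n$, there is a program with $O(n)$ variables and constraints, and cost differences at most one, on which A2RP has bias $e^{-\Omega(n)}$ and A2RP-B has bias $\Omega(1)$ (Theorem 2).
3. Safe bias reduction is possible if each subproblem may have $n/2+s$ scenarios. We give a procedure that is safe for every $P$, $n$ and $s$. When $s/\sqrt n\to\infty$, its bias on any fixed problem exceeds that of SRP by $o(n^{-1/2})$, and by $o(n^{-1})$ under quadratic growth at a unique solution (Theorem 3).
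4. For uniform $P$, let $\eta^*$ be the smallest fraction of the added bias, averaged over a family of newsvendor problems, left by a rule with price at most $K$ and at most $n/2+s$ scenarios per subproblem. Then, with constants depending only on $d$,
$$
\eta^*\asymp\Big(1+\log K+\frac{s^2}{n}\Big)^{-1/d}
$$
whenever the expression in parentheses is at most a small multiple of $n$ (Theorem 4). In particular, the threshold $\sqrt n$ cannot be lowered.

The closest earlier negative result that we know of is due to Goldstein, Rinott and Scarsini [5, Example 4.2]. They show that stratified sampling with one point per stratum can increase the mean absolute error of an integral estimate, although it improves the estimate in convex order for univariate monotone integrands. Theorem 1 extends this failure of the convex order to every non-i.i.d. unbiased design with a fixed number of distinct, equally weighted points, and it gives the exact worst-case factor for the bias. In experimental design, Harshaw et al. [6] study a trade-off between balance and robustness, and Cytrynbaum [2] gives minimax rates for matching and other designs. Their criterion is a variance, which involves only pairs of observations. The bias of an optimal value involves their entire joint law.

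In stochastic programming, Freimer et al. [4] examine the bias under antithetic and Latin hypercube sampling on particular problems. Dentcheva and Lin [3] reduce bias by smoothing the empirical measure, which changes its mean and falls outside our framework. Overlapping batches [8] and bagging [7] reuse observations, but select them without regard to their values. Our procedure is nearer to the work of Smirnov and Vershynin [13], who align two samples by discarding a few points. We keep the surplus points in both samples at half weight, which turns the alignment into a Rao–Blackwellization.

Section 2 sets up the problem, and Sect. 3 reviews the estimators and tools we need. Section 4 treats partitions. We introduce the new procedure in Sect. 5 and illustrate it on newsvendor problems in Sect. 6. Section 7 proves its general properties and the optimal trade-off, and Sect. 8 concludes.

## 2 Framework

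Let $P$ be a probability measure on $\Xi=[0,1]^d$. Let $\mathscr F$ be the class of problems (SP) in which $X$ is a nonempty polytope and

$$
f(x,\xi)=q_0x+\min_y\{qy: Wy=R(\xi)-T(\xi)x,\ y\ge0\}
$$

is finite on $X\times\Xi$, with $R$ and $T$ affine in $\xi$. This is the model of [14]. The subclass $\mathscr F_1$ consists of the problems with $X=[0,1]$, deterministic $T$ and complete recourse. Some results use one of the following assumptions:

(A1) $P$ is nonatomic.

(A2) $P$ is uniform on $\Xi$.

For a signed measure $\mu$, we write $\mu g=\int g\,d\mu$ and $\|\mu\|_1=|\mu|(\Xi)$. We abbreviate $f(x,\cdot)$ to $f(x)$ and put $z(\mu)=\min_{x\in X}\mu f(x)$, which is concave in $\mu$. The set of optimal solutions of (SP) is $X^*$, and $x^*$ denotes one of them.

The observations $\xi^1,\xi^2,\ldots$ are i.i.d. from $P$, and $P_k$ is the empirical measure of the first $k$. Throughout, $n=2m$. We denote by $\mathscr C_r$ the partition of $\Xi$ into $r^d$ congruent half-open cubes, closed along the boundary of $\Xi$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

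A *scheme* is a random probability measure $Q$ on $\Xi$ with $\mathbb EQ=P$. Its bias on the problem $f$ is

$$
b_f(Q)=z(P)-\mathbb Ez(Q)=\mathbb E\,[\,Qf(x^*)-z(Q)\,]. \tag{1}
$$

The last integrand is nonnegative. Adding a function of $\xi$ alone to $f$ does not change the bias. The *price* of $Q$ is the smallest $K\ge1$ such that

$$
b_f(Q)\le K\,b_f(P_m)\qquad\text{for all } f\in\mathscr F,
$$

and is infinite if there is no such $K$. The scheme is *safe* if its price is one.

## 3 Background

### 3.1 Assessing solution quality

A *split* is a pair of probability measures $(Q_1,Q_2)$, computed from the sample and auxiliary randomness, such that $Q_1+Q_2=2P_n$. The rule producing it may depend on $P$ and $n$, but not on $f$. The split has *overlap at most* $s$ if each $Q_k$ is supported on at most $m+s$ points. Under (A1), the splits with overlap zero are exactly the partitions of the sample into two equally weighted halves. We call these simply *partitions*.

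A split defines the gap estimator

$$
G=P_nf(\hat x)-\tfrac12\big(z(Q_1)+z(Q_2)\big). \tag{2}
$$

Put $D=Q_1-P_n$, and let $Q=P_n\pm D$ be one of $Q_1,Q_2$, selected by an independent fair coin. Then $Q$ is a scheme and $\mathbb EG-\mathscr G=b_f(Q)$. The price of a split means the price of this $Q$.

The three existing procedures are special cases.

- SRP takes $Q_1=Q_2=P_n$. We denote its estimator by $G_n$. By concavity, every split satisfies $G\ge G_n\ge0$.
- A2RP takes the empirical measures $P_{I_1},P_{I_2}$ of two uniformly random complementary halves. Its estimator $G_I$ has bias $b_f(P_m)$.
- A2RP-B minimizes the Kantorovich distance from the halves to $P_n$. As shown in [14], this means finding a minimum-weight perfect matching of the sample, for a chosen norm, and placing the two ends of every edge in different halves.

### 3.2 Two probabilistic results

The first result is the bounded differences inequality [11]. Suppose that a function $Z$ of $k$ independent variables changes by at most $\delta$ when one variable is changed. Then, for $u>0$,

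$$
\Pr\{\pm(Z-\mathbb EZ)\ge u\}\le\exp\big(-2u^2/(k\delta^2)\big). \tag{3}
$$

For the second, let $\mathscr H$ be a uniformly bounded class of functions, jointly Borel in $\xi$ and a parameter ranging over a compact subset of Euclidean space. Put $\|\mu\|_{\mathscr H}=\sup_{g\in\mathscr H}|\mu g|$. Suppose that the $\varepsilon$-covering numbers of $\mathscr H$ in $L^2(\nu)$ are bounded by a polynomial in $1/\varepsilon$, uniformly over probability measures $\nu$. Then $\mathscr H$ is Donsker, and $\sqrt k\|P_k-P\|_{\mathscr H}$ has bounded fourth moments [15, Theorems 2.5.2 and 2.14.1]. Consequently,

$$
\mathbb E\|P_k-P\|_{\mathscr H}^2=O(1/k),\qquad
\lim_{\delta\downarrow0}\limsup_{k\to\infty}k\,\mathbb E\|P_k-P\|_{\mathscr H_\delta}^2=0, \tag{4}
$$

where $\mathscr H_\delta=\{g-g':g,g'\in\mathscr H,\ P(g-g')^2\le\delta^2\}$. Indicators of half-spaces have the covering property [15, Sect. 2.6], and it is preserved by sums and products of uniformly bounded classes.

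## 4 The price of partitioning

In this section, we show that linear programs can test a large class of convex functionals of a scheme. We use this to compute the price of any partition, and then construct a problem on which matching fails.

### 4.1 Test problems

**Lemma 1** *Let $Q,Q'$ be schemes and $1\le K<\infty$, and suppose that $b_f(Q)\le Kb_f(Q')$ for all $f\in\mathscr F$. Let $\phi(\mu)=\max\{0,\mu g_1,\ldots,\mu g_L\}$, where the $g_j$ are bounded Borel functions. Then $\mathbb E\phi(Q)\le K\,\mathbb E\phi(Q')$. If $L=1$, the hypothesis is needed only for $f\in\mathscr F_1$.*

*Proof* Fix $\varepsilon>0$ and choose polynomials $\tilde g_j$ with $\sum_jP|g_j-\tilde g_j|\le\varepsilon$. Let $X=\{x\in\mathbb R_+^L:\sum_jx_j\le1\}$ and

$$
F(x,\xi)=-\sum_jx_j\tilde g_j(\xi)+\varepsilon|x|^2+\rho|\xi|^2 .
$$

The $xx$ block of the Hessian is $2\varepsilon I$, the mixed block is bounded, and the $\xi\xi$ block is $2\rho I$ plus a bounded matrix. Thus $F$ is convex on $X\times\Xi$ for large $\rho$.

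Let $f$ be a maximum of finitely many tangent planes $l_i$ of $F$, with $|f-F|\le\varepsilon$. Since $f=\min\{y:y\ge l_i(x,\xi)\text{ for all }i\}$, this problem has deterministic $T$ and complete recourse. For every probability measure $\mu$,

$$
\Big|z(\mu)+\phi(\mu)-\rho\int|\xi|^2d\mu\Big|\le2\varepsilon+\sum_j\mu|g_j-\tilde g_j| .
$$

Hence $b_f(Q)$ is within $6\varepsilon$ of $\mathbb E\phi(Q)-\phi(P)$, and likewise for $Q'$. Letting $\varepsilon\downarrow0$ gives

$$
\mathbb E\phi(Q)\le K\,\mathbb E\phi(Q')-(K-1)\phi(P)\le K\,\mathbb E\phi(Q').\qquad\square
$$

### 4.2 An exact formula

**Theorem 1** *Let $Q$ and $Q'$ be schemes, each almost surely uniform on $m$ distinct points, and let $1\le K<\infty$. The following are equivalent:*

(i) *$b_f(Q)\le Kb_f(Q')$ for all $f\in\mathscr F$;*

(ii) *$b_f(Q)\le Kb_f(Q')$ for all $f\in\mathscr F_1$;*

(iii) *$\Pr(Q\in E)\le K\Pr(Q'\in E)$ for every Borel set $E$ of probability measures.*

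*Proof* The integrand in (1) is nonnegative, so (iii) implies (i). Clearly (i) implies (ii).

Assume (ii). Enumerate the cubes of $\mathscr C_{2^k}$ as $A_1,\ldots,A_J$, and define $a(\xi)=(m+1)^{j-1}$ on $A_j$. Put $Z=mQa$ and $Z'=mQ'a$. The digits of $Z$ in base $m+1$ are the counts $mQ(A_j)$.

Fix an integer $t\ge1$, a number $\varepsilon\in(0,1)$, and $l>k$. Mark the cubes of $\mathscr C_{2^l}$ independently, each with probability $\varepsilon^a$, where $a$ is evaluated on that cube. Define

$$
g=a-(t-1)/m\ \text{ on marked cubes},\qquad g=-m\max a\ \text{ elsewhere}.
$$

A single unmarked point of $Q$ makes $Qg$ negative. Therefore

$$
m(Qg)_+=(Z-t+1)_+\,\mathbf 1\{\text{all points of }Q\text{ are marked}\},
$$

and the same holds for $Q'$. Apply Lemma 1 to each realization of the marks, and average over the marks. If the $m$ points lie in distinct cubes of $\mathscr C_{2^l}$, they are all marked with probability $\varepsilon^Z$. Letting $l\to\infty$, bounded convergence gives

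$$
\mathbb E\big[(Z-t+1)_+\,\varepsilon^{Z}\big]\le K\,\mathbb E\big[(Z'-t+1)_+\,\varepsilon^{Z'}\big].
$$

Divide by $\varepsilon^t$ and let $\varepsilon\downarrow0$. We obtain $\Pr(Z=t)\le K\Pr(Z'=t)$.

Thus (iii) holds for every event determined by the masses of the cubes at some dyadic level. These events form an algebra that generates the Borel $\sigma$-field. The monotone class theorem completes the proof. □

**Corollary 1** *Assume (A1). The price of a partition is the essential supremum of the density of the law of $Q$ with respect to the law of $P_m$. If a partition has smaller bias than A2RP on some problem in $\mathscr F$, then it has larger bias on some problem in $\mathscr F_1$.*

*Proof* Apply Theorem 1 with $Q'=P_m$. For $K=1$, condition (iii) forces the two laws to be equal, and then all biases are equal. □

*Example 1* Assume (A2) with $d=1$, and divide the sample into odd and even order statistics, as in [14]. For $0<y_1<\cdots<y_m<1$, let $e_0,\ldots,e_m$ be the lengths of the $m+1$ resulting intervals. The odd order statistics have density $n!\,e_1\cdots e_m$, and the even ones have density $n!\,e_0\cdots e_{m-1}$. An ordered i.i.d. sample has density $m!$. The likelihood ratio is therefore

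$$
\frac{n!}{2\,m!}\,(e_0+e_m)\,e_1\cdots e_{m-1}.
$$

The last $m$ factors sum to one, so the price is exactly

$$
\frac{n!}{2\,m!\,m^m}\sim\frac1{\sqrt2}\Big(\frac4e\Big)^{n/2}.
$$

For $n=50$, this is about $1.1\times10^4$.

Theorem 1 also applies to schemes that do not come from splits. Under (A2), a Latin hypercube sample of size $m$ is an i.i.d. sample conditioned on an event of probability $(m!/m^m)^d$. Its price is thus $(m^m/m!)^d$, although for $m\ge2$ it never increases a variance by more than the factor $m/(m-1)$ [12].

### 4.3 A problem on which matching fails

The problems used in Theorem 1 may have very many constraints and very small biases. The next construction has neither feature. It exploits the fact that a matched half contains fewer tight clusters than an i.i.d. sample.

**Theorem 2** *Assume (A2) and fix the norm used for matching. There are constants $\gamma,C_*>0$, depending only on $d$ and the norm, with the following property. For every even $n\ge4(3^d+1)$, some $f\in\mathscr F$ has at most $C_*n$ variables and constraints, satisfies $|f(x,\xi)-f(x',\xi)|\le1$ for all $x,x',\xi$, and is such that*

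(i) *the bias of A2RP is at most $e^{-\gamma^2n}$;*

(ii) *the bias of A2RP-B is at least $\gamma/2$, however the ends of the matched edges are assigned to the halves.*

*Proof* Put $\ell=3^d+1$. We first claim that, among any $\ell$ observations in a set of diameter at most $\delta$, one is matched along an edge of length at most $2\delta$.

Suppose that two of these observations, $a$ and $a'$, are matched to $a+\rho u$ and $a'+\rho'u'$, where $\|u\|=\|u'\|=1$ and $\rho\ge\rho'>2\delta$. Joining $a$ to $a'$ and their partners to each other would cost at most

$$
2\delta+(\rho-\rho')+\rho'\|u-u'\| .
$$

By optimality this is at least $\rho+\rho'$, so $\|u-u'\|>1$. A volume comparison shows that at most $3^d$ unit vectors can be pairwise more than one apart. This proves the claim.

We now define the problem. Let $\lambda_0\le1/2$ be a small constant, to be fixed below. Put $r=\lceil(m/\lambda_0)^{1/d}\rceil$ and $\lambda=m/r^d$, so that $2^{-d}\lambda_0\le\lambda\le\lambda_0$. Cut each $A\in\mathscr C_r$ into $\ell$ congruent boxes. Let $u_{Aj}$ be the gauge of the $j$th box about its center, a maximum of $2d$ affine functions. The function $\psi_{Aj}=(1-u_{Aj})_+$ is a pyramid of height one over that box.

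The first-stage variables are nonnegative and satisfy $x_0+\sum_jx_{Aj}=1$ for every $A$. With $\gamma\in(0,1)$ still to be chosen, let

$$
f(x,\xi)=\gamma x_0+\sum_{A,j}\Big[x_{Aj}\max\{1,u_{Aj}(\xi)\}+(1-x_{Aj})\,u_{Aj}(\xi)\Big].
$$

Each of the two terms in the bracket is a maximum of at most $2d+1$ functions that are affine in $x$ with coefficients affine in $\xi$. Hence $f\in\mathscr F$, with $O(n)$ variables and constraints. Up to a function of $\xi$ alone, $f$ equals $\gamma x_0+\sum_{A,j}x_{Aj}\psi_{Aj}(\xi)$, which lies in $[0,1]$. The optimal value of this last cost under $\mu$ is

$$
\min\{\gamma,V(\mu)\},\qquad V(\mu)=\sum_{A\in\mathscr C_r}\min_j\mu\psi_{Aj}.
$$

Consider an i.i.d. sample of size $m$. Each set $\{\psi_{Aj}\ge1/2\}$ has probability $p=\lambda/(2^d\ell m)$. The probability that each of the $\ell$ such sets in $A$ contains exactly one observation is

$$
m(m-1)\cdots(m-\ell+1)\,p^\ell(1-\ell p)^{m-\ell}\ge\tfrac12\big(\lambda/(2^{d+1}\ell)\big)^\ell .
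$$

On that event, $A$ contributes at least $1/(2m)$ to $V(P_m)$. There are $m/\lambda$ cubes, so

$$
\mathbb EV(P_m)\ge\tfrac14(2^{d+1}\ell)^{-\ell}(2^{-d}\lambda_0)^{\ell-1}=:2\gamma .
$$

By concavity, $V(P)\ge2\gamma$. Thus $b_f(Q)=\mathbb E(\gamma-V(Q))_+$ for every scheme $Q$. Changing one observation changes $V(P_m)$ by at most $1/m$, and (3) proves (i).

Now consider either half $Q_k$ produced by A2RP-B, and let $N_A$ be the number of its points in $A$. Let $\delta$ be the diameter of $A$, and let $N_A^+$ count the points of the whole sample within distance $2\delta$ of $A$. This neighborhood has volume at most $\Lambda r^{-d}$, where $\Lambda$ depends only on $d$ and the norm. If $N_A\ge\ell$, the claim provides a point of the other half in the neighborhood, so $N_A^+\ge N_A+1$. It follows that

$$
m\min_jQ_k\psi_{Aj}\le(N_A-\ell+1)_+\le\binom{N_A^+}{\ell+1}.
$$

The right-hand side has expectation at most $(2\Lambda\lambda)^{\ell+1}$. Hence $\mathbb EV(Q_k)\le(2\Lambda)^{\ell+1}\lambda_0^\ell$. Since $\gamma$ is proportional to $\lambda_0^{\ell-1}$, we can fix $\lambda_0$ so that this bound is at most $\gamma/2$. This proves (ii). □

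## 5 Bias reduction via shared observations

### 5.1 Motivation

Since $z$ is concave, replacing a random half by its conditional expectation cannot increase the bias. Conditioning on the sample alone gives SRP, whose subproblem has all $n$ scenarios. We would like to condition on almost the whole partition, and to average only over the few assignments that cause its imbalance.

To this end, we divide $\Xi$ into cubes. In each cube, one half may have more observations than the other. We select this surplus at random and forget which half it belonged to. By symmetry, each selected observation is then equally likely to have come from either half.

### 5.2 The Averaged Two-Replication Procedure with Sharing

**A2RP-S**

*Input:* A level $\alpha\in(0,1/2]$, a sample size $n=2m$, an integer $0\le s\le m$, and $\hat x\in X$.

*Output:* A point estimate and a confidence interval for $\mathscr G$.

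1. Draw $\xi^1,\ldots,\xi^n$ and an independent uniform partition into halves $I_1,I_2$. Put $\chi_i=1$ on $I_1$ and $\chi_i=-1$ on $I_2$.
2. Let $r=\max\{1,\lfloor(s^2/n)^{1/d}\rfloor\}$. For each $A\in\mathscr C_r$, compute $\Delta_A=\sum_{i:\xi^i\in A}\chi_i$.
3. If $\sum_A|\Delta_A|>2s$, let $U=\emptyset$. Otherwise select in each cube $A$, uniformly and independently, $|\Delta_A|$ indices carrying the majority sign, and let $U$ be the set of all selected indices.
4. Put $w_i=\chi_i\mathbf 1\{i\notin U\}$ and
$$
Q_1=\frac1n\sum_{i=1}^n(1+w_i)\delta_{\xi^i},\qquad Q_2=\frac1n\sum_{i=1}^n(1-w_i)\delta_{\xi^i}.
$$
5. For $k=1,2$, find $x_k\in\arg\min_{x\in X}Q_kf(x)$. Compute $G_S$ by (2), and let $\hat\sigma^2=\frac12\sum_k\operatorname{var}_{Q_k}\big(f(\hat x)-f(x_k)\big)$.
6. Return $G_S$ and $[0,\,G_S+z_\alpha\hat\sigma/\sqrt n]$, where $z_\alpha$ is the standard normal $(1-\alpha)$-quantile.

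Because $\sum_A\Delta_A=0$, the set $U$ contains equally many indices of each sign. Thus $(Q_1,Q_2)$ is a split with overlap at most $s$. Steps 2–4 take $O(nd)$ operations.

**Lemma 2** *Consider A2RP-S, and let $\mathscr S$ be the $\sigma$-field generated by the sample and $w$.*

(i) *$Q_k=\mathbb E[P_{I_k}\mid\mathscr S]$ for $k=1,2$.*

(ii) *If $s^2\ge n$, then every Borel function $g:\Xi\to[0,1]$ satisfies*

$$
n\,\mathbb E(Dg)^2\le\frac12\sum_{A\in\mathscr C_r}P(A)\Big(\sup_Ag-\inf_Ag\Big)^2+2e^{-s^2/(4n)} .
$$

*Proof* Let $E$ be the event $\sum_A|\Delta_A|\le2s$, and let $N_A$ be the number of observations in $A$. Given the sample, each possible pair $(\chi,U)$ in $E$ has probability

$$
\binom nm^{-1}\prod_A\binom{(N_A+|\Delta_A|)/2}{|\Delta_A|}^{-1}. \tag{5}
$$

(i) If $U=\emptyset$, then $w=\chi$. Otherwise, reverse all signs on $U$. This preserves $w$ and $\sum_i\chi_i=0$, and it replaces each $\Delta_A$ by $-\Delta_A$. By (5), it is a probability-preserving involution. Hence $\mathbb E[\chi\mid\mathscr S]=w$.

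(ii) On $E$, condition on the sample, $U$ and $(\Delta_A)$. By (5), the remaining signs are independent across cubes, and in each cube they are uniform among the sign vectors with sum zero. Such signs can be generated by pairing the indices at random and orienting the pairs by independent fair coins. Therefore

$$
\mathbb E\big[(Dg)^2\mathbf 1_E\big]\le\frac1{n^2}\sum_A\frac{\mathbb EN_A}2\Big(\sup_Ag-\inf_Ag\Big)^2,
$$

which gives the first term.

Given $\chi$, the variable $\Delta_A$ has mean zero and variance at most $nP(A)$. Thus the conditional mean of $\sum_A|\Delta_A|$ is at most $\sqrt{nr^d}\le s$. Changing one observation changes this sum by at most two, so (3) gives $\Pr(E^c)\le e^{-s^2/(2n)}$. On $E^c$, $Dg$ equals $n^{-1}\sum_i\chi_i(g(\xi^i)-Pg)$, whose unconditional fourth moment is at most $3/n^2$. The Cauchy–Schwarz inequality gives the second term. □

## 6 Illustration: newsvendor problems

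We next introduce a family of problems on which the average bias of any split has an exact expression. Assume (A2). For a Euclidean unit vector $\theta$ and $\tau\in(0,1)$, let

$$
f_{\theta,\tau}(x,\xi)=(1-\tau)x-\min\{x,\theta\cdot\xi\},\qquad |x|\le\sqrt d .
$$

Up to a translation of the demand, this is a newsvendor problem with selling price one and unit cost $1-\tau$. For $d=1$, it is the problem analyzed in [14]. Let $\bar b(Q)$ be the average of the bias over uniformly distributed $\theta$ and $\tau$.

Write $F_{\mu,\theta}(u)=\mu\{\xi:\theta\cdot\xi\le u\}$. For a signed measure of total mass zero, define

$$
\|\mu\|_*^2=\int\!\!\int_{\mathbb R}F_{\mu,\theta}(u)^2\,du\,d\theta,
$$

where $d\theta$ is the uniform probability measure on the sphere. For probability measures $\mu,\nu$ on $\Xi$, the integrand defining $\|\mu-\nu\|_*^2$ is at most one and vanishes outside a $u$-interval of length $\sqrt d$. Hence

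$$
\|\mu-\nu\|_*\le d^{1/4}\|\mu-\nu\|_1,\qquad\|\mu-\nu\|_*^2\le W_1(\mu,\nu), \tag{6}
$$

where $W_1$ is the Euclidean Kantorovich distance.

For a probability measure $\mu$, the right derivative of $\mu f_{\theta,\tau}(x)$ is $F_{\mu,\theta}(x)-\tau$. The optimal value is therefore

$$
\tau\sqrt d-\int_{-\sqrt d}^{\sqrt d}\big(\tau-F_{\mu,\theta}(u)\big)_+du .
$$

Since $\int_0^1(\tau-F)_+\,d\tau=(1-F)^2/2$ and $\mathbb EF_{Q,\theta}=F_{P,\theta}$, every scheme satisfies

$$
\bar b(Q)=\tfrac12\,\mathbb E\|Q-P\|_*^2 .
$$

Put $v=\mathbb E\|P_1-P\|_*^2>0$. Then $\bar b(P_k)=v/(2k)$, so A2RP has exactly twice the average bias of SRP. For a split, the fraction of this added bias that remains is

$$
\eta=\frac{\bar b(Q)-\bar b(P_n)}{\bar b(P_m)-\bar b(P_n)}=\frac nv\,\mathbb E\|D\|_*^2 . \tag{7}
$$

The reduction in average bias relative to A2RP is $50(1-\eta)$ percent.

Consider first the odd–even partition of Example 1, where $v=1/6$. The distribution function of $D$ has absolute value $1/n$ on $m$ sample spacings and vanishes elsewhere. Each spacing has mean $1/(n+1)$, so $\eta=3/(n+1)$. This recovers the limiting reduction of 50% found in [14].

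For A2RP-S with $s^2\ge n$, apply Lemma 2(ii) to the indicators of the half-spaces $\{\theta\cdot\xi\le u\}$ and integrate. For fixed $\theta$, a cube of $\mathscr C_r$ is cut only for $u$ in an interval of length at most $\sqrt d/r$. We obtain

$$
\eta\le\frac{\sqrt d}{v}\Big(\frac1{2r}+2e^{-s^2/(4n)}\Big)\le C\Big(\frac{s^2}n\Big)^{-1/d}. \tag{8}
$$

Thus A2RP-S also approaches a 50% reduction whenever $s/\sqrt n\to\infty$, even if $s/n\to0$.

## 7 Theoretical properties

We first establish the guarantees of A2RP-S on general problems. We then determine the best possible trade-off between price, overlap and remaining bias, which shows that (8) has the optimal order.

### 7.1 Bias and coverage of A2RP-S

**Theorem 3** *Let $P$ be any probability measure on $\Xi$, let $f\in\mathscr F$ and $\hat x\in X$ be fixed, and consider A2RP-S with $s=s_n$.*

(i) *For every $n$ and $s$, we have $G_n\le G_S\le\mathbb E[G_I\mid\mathscr S]$. In particular, A2RP-S is safe. If $\hat x\in X^*$, its mean-squared error is also at most that of A2RP.*

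(ii) *If $s_n/\sqrt n\to\infty$, then $\mathbb E(G_S-G_n)=o(n^{-1/2})$. If, in addition, $Pf(x)-z^*\ge\kappa|x-x^*|_1^2$ on $X$ for some $\kappa>0$, then $\mathbb E(G_S-G_n)=o(n^{-1})$.*

(iii) *For any sequence $s_n$,*

$$
\liminf_{n\to\infty}\Pr\big(\mathscr G\le G_S+z_\alpha\hat\sigma/\sqrt n\big)\ge1-\alpha .
$$

*Proof* (i) The inequalities follow from Lemma 2(i) and the concavity of $z$. Since $G_n\ge0$, Jensen's inequality also gives $\mathbb EG_S^2\le\mathbb EG_I^2$.

(ii) By linear programming duality, there is a finite ordered set $\Pi$ such that

$$
f(x,\xi)=q_0x+\max_{\pi\in\Pi}\pi\big(R(\xi)-T(\xi)x\big)\quad\text{on }X\times\Xi .
$$

Let $\Gamma(x,\xi)=q_0-\pi T(\xi)$, where $\pi$ is the first maximizer. This is a subgradient in $x$. For fixed $x$, the region in which a given $\pi$ is selected is an intersection of fewer than $|\Pi|$ half-spaces. The class $\mathscr H$ of coordinates of $\Gamma(x,\cdot)$, $x\in X$, therefore satisfies (4). Integration along segments gives, for every finite signed measure $\mu$,

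$$
|\mu f(x)-\mu f(x')|\le\|\mu\|_{\mathscr H}\,|x-x'|_1 . \tag{9}
$$

Recall that $D=(Q_1-Q_2)/2$. Lemma 2(i) and Jensen's inequality show that

$$
\mathbb E\|D\|_{\mathscr K}^2\le\max_k\mathbb E\|Q_k-P\|_{\mathscr K}^2\le\mathbb E\|P_m-P\|_{\mathscr K}^2 \tag{10}
$$

for each of the function classes $\mathscr K$ used in this proof.

By Lemma 2(ii), $n\,\mathbb E(Dg)^2\to0$ for continuous $g$. By (10), $n\,\mathbb E(Dg)^2\le2Pg^2$, so the convergence extends to every bounded Borel $g$ by density in $L^2(P)$. Now take a finite $\delta$-net of $\mathscr H$, apply (10) to $\mathscr H_\delta$, and use (4). Letting first $n\to\infty$ and then $\delta\downarrow0$ yields

$$
\mathbb E\|D\|_{\mathscr H}^2=o(1/n).
$$

We have $z(Q_1)\ge z(P_n)+Df(x_1)$ and $z(Q_2)\ge z(P_n)-Df(x_2)$. By (9),

$$
G_S-G_n\le\tfrac12\|D\|_{\mathscr H}\,|x_1-x_2|_1 .
$$

The first assertion follows because $X$ is bounded. Under quadratic growth, (9) and the optimality of $x_k$ give $\kappa|x_k-x^*|_1\le\|Q_k-P\|_{\mathscr H}$. Hence $\mathbb E|x_1-x_2|_1^2=O(1/n)$ by (4) and (10). The Cauchy–Schwarz inequality proves the second assertion.

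(iii) We follow the argument of [1]. The functions $f(x)$ and $(f(\hat x)-f(x))^2$, $x\in X$, form a compact set $\mathscr K$ of continuous functions. By the law of large numbers and (10), $\|Q_k-P\|_{\mathscr K}\to0$ in probability. Consequently, $\operatorname{dist}(x_k,X^*)\to0$ in probability.

Choose $x^*\in X^*$ to minimize $\sigma^2=\operatorname{var}_P(f(\hat x)-f(x^*))$. Then $(\sigma-\hat\sigma)_+\to0$ in probability. Moreover,

$$
G_S\ge G_n\ge P_n\big(f(\hat x)-f(x^*)\big).
$$

If $\sigma=0$, the right-hand side equals $\mathscr G$ almost surely. Otherwise, the central limit theorem gives the result. □

### 7.2 The optimal trade-off

Let $\eta^*(n,K,s)$ be the infimum of (7) over all splits with price at most $K$ and overlap at most $s$. The splits may use arbitrary nonnegative weights.

**Theorem 4** *Assume (A2). There are constants $c,C>0$, depending only on $d$, such that the following hold for all even $n$, all $K\ge1$ and all integers $0\le s\le n/2$.*

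(i) *If $B=1+\log K+s^2/n$ is at most $cn$, then*

$$
cB^{-1/d}\le\eta^*(n,K,s)\le CB^{-1/d}.
$$

(ii) *$\eta^*(n,1,s)\ge1-Cs/\sqrt n$.*

The proof uses three lemmas. The first says that a scheme with few scenarios and a low price cannot be much more regular than an i.i.d. sample.

**Lemma 3** *Assume (A1). Let $Q$ be a scheme supported on at most $m+s$ points, with price at most $K<\infty$. Let $Y$ be a weakly continuous function of probability measures such that $|Y(\mu)-Y(\nu)|\le\|\mu-\nu\|_1$. Then, for every $y$,*

$$
\Pr\{Y(Q)\le y\}\le K\Pr\{Y(P_m)\le y+2s/m\}.
$$

*Proof* Let $p_r$ be the probability that two of $\xi^1,\ldots,\xi^m$ lie in the same cube of $\mathscr C_r$. By (A1), $p_r\to0$. Lemma 1 gives

$$
\mathbb E\max_{A\in\mathscr C_r}\big(Q(A)-1/m\big)_+\le Kp_r .
$$

Hence, almost surely, every atom of $Q$ has mass at most $1/m$.

Let $\mathscr M$ be the set of probability measures $\nu$ that are supported on at most $m+s$ points, give each point mass at most $1/m$, and satisfy $Y(\nu)\le y$. We may assume that $\mathscr M$ is nonempty. Let $A_r(\nu)$ be the union of the cubes of $\mathscr C_r$ that meet the support of $\nu$. Only finitely many such unions exist, so Lemma 1 applies to

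$$
\phi(\mu)=\max_{\nu\in\mathscr M}\big(m\,\mu(A_r(\nu))-m+1\big)_+ .
$$

This function equals one on $\mathscr M$, and $\phi(P_m)\in\{0,1\}$. Therefore

$$
\Pr\{Y(Q)\le y\}\le K\Pr\{\phi(P_m)=1\}.
$$

Suppose that $\phi(P_m)=1$ and that the $m$ observations lie in distinct cubes. Then some $\nu\in\mathscr M$ has an atom in each of these cubes. Choose one such atom per cube, and let $\nu'$ be uniform on the chosen atoms. We have $\nu'\ge\nu$ on those atoms, and $\nu$ has mass at most $s/m$ elsewhere. Hence

$$
\|\nu'-\nu\|_1\le2s/m,\qquad W_1(\nu',P_m)\le\sqrt d/r .
$$

The probability measures on $\Xi$ form a compact space under $W_1$, so $Y$ is uniformly continuous. Thus $Y(P_m)\le y+2s/m+\varepsilon_r$ for a deterministic sequence $\varepsilon_r\to0$. Letting $r\to\infty$ finishes the proof. □

The next lemma supplies a measure of regularity at scale $1/r$. Fix a smooth function $\psi$ with compact support in $(0,1)^d$, such that $|\psi|\le1$, $\int\psi=0$ and $\beta=\int\psi^2>0$. For $A\in\mathscr C_r$ with lower corner $a_A$, put $\psi_A(\xi)=\psi(r(\xi-a_A))$. Define

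$$
M(\mu)=\sum_{A\in\mathscr C_r}|\mu\psi_A|,\qquad J=r^d,\qquad h=\sqrt{\frac{2\beta J}{\pi n}} .
$$

The supports of the $\psi_A$ are disjoint, so $M(\mu)\le\|\mu\|_1$.

**Lemma 4** *Assume (A2).*

(i) *If $\mu$ is a finite signed measure on $\Xi$ with total mass zero, then $M(\mu)\le C\sqrt{rJ}\,\|\mu\|_*$.*

(ii) *There is $c_0>0$, depending only on $\psi$, such that $J\le c_0n$ implies $\mathbb EM(P_n-P)\le1.1h$ and $\mathbb EM(P_m-P)\ge1.4h$.*

*Proof* (i) We use a standard Fourier argument from discrepancy theory; see, e.g., [10]. The Fourier transform of $F_{\mu,\theta}$ is $\hat\mu(t\theta)/(it)$. Plancherel's theorem and polar coordinates give

$$
\|\mu\|_*^2=c\int_{\mathbb R^d}|\hat\mu(\omega)|^2|\omega|^{-d-1}d\omega .
$$

Choose signs so that $\Psi=\sum_A\pm\psi_A$ satisfies $\mu\Psi=M(\mu)$. The function $\Psi$ is supported in $\Xi$ and bounded by one, and its derivatives of order $d+1$ are bounded by $Cr^{d+1}$. Hence

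$$
\int|\omega|^{d+1}|\hat\Psi|^2\le\Big(\int|\hat\Psi|^2\Big)^{1/2}\Big(\int|\omega|^{2d+2}|\hat\Psi|^2\Big)^{1/2}\le Cr^{d+1}=CrJ .
$$

Fourier inversion and the Cauchy–Schwarz inequality prove (i).

(ii) The variable $\sqrt{Jk/\beta}\,P_k\psi_A$ has variance one. It is a sum of independent centered terms, each bounded by $\sqrt{J/(\beta k)}$. As $J/k\to0$, it converges in law to a standard normal variable by Lindeberg's theorem. Its first absolute moment converges to $\sqrt{2/\pi}$ by uniform integrability. Summing over the cubes, we find that $\mathbb EM(P_n-P)/h\to1$ and $\mathbb EM(P_m-P)/h\to\sqrt2$ as $J/n\to0$. □

The last lemma provides partitions that attain the trade-off without overlap.

**Lemma 5** *Assume (A2) and let $J=r^d\le n$. There is a partition with $\eta\le C/r$ and price at most $e^{C_1J}$, where $C_1\ge1$ is an absolute constant.*

*Proof* Order the cubes of $\mathscr C_r$ so that consecutive cubes share a face. List the observations cube by cube, and by index within each cube. Pair consecutive entries, and send the members of each pair to opposite halves by an independent fair coin. The Euclidean lengths of the pairs sum to at most $(m+J)\sqrt d/r$. By (6),

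$$
\mathbb E\|D\|_*^2=\frac1{n^2}\,\mathbb E\sum_{\text{pairs }\{i,j\}}\|\delta_{\xi^i}-\delta_{\xi^j}\|_*^2\le\frac{C}{nr}.
$$

This bounds $\eta$.

To bound the price, let $N_A=nP_n(A)$ and $k_A=mQ(A)$. At most two points of a cube are paired outside it, so $|N_A-2k_A|\le2$. Let $p_\lambda$ be the Poisson mass function with mean $\lambda$. For $0\le k\le N$,

$$
p_{2\lambda}(N)\binom Nk2^{-N}=p_\lambda(k)\,p_\lambda(N-k).
$$

Suppose that $|N-2k|\le2$. By Stirling's formula, $\binom Nk2^{-N}$ is at least an absolute constant times $(N+1)^{-1/2}$, and $\sup_\lambda p_\lambda(N-k)$ is at most an absolute constant times $(N+1)^{-1/2}$. Thus $p_{2\lambda}(N)\le C_2\,p_\lambda(k)$ for an absolute constant $C_2$.

Take $\lambda=m/J$. A multinomial vector is a vector of independent Poisson variables conditioned on its sum. A given count vector $(k_A)$ of $Q$ is compatible with at most $5^J$ vectors $(N_A)$, so its probability is at most

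$$
\frac{(5C_2)^J}{p_n(n)}\prod_Ap_\lambda(k_A)=(5C_2)^J\,\frac{p_m(m)}{p_n(n)}\,\Pr\{mP_m(A)=k_A\text{ for all }A\}.
$$

The ratio $p_m(m)/p_n(n)$ is bounded. The rule uses only indices, cube labels and coins. Given the counts, the points of $Q$ are therefore independent and uniform in their cubes, as are those of $P_m$. Hence the law of $Q$ is at most $e^{C_1J}$ times the law of $P_m$, and Theorem 1 applies. □

*Proof of Theorem 4* (i) We begin with the upper bound. If $s^2\ge n$, use A2RP-S, which is safe and satisfies (8). Otherwise use A2RP, for which $\eta=1$. In either case, $\eta^*\le C(1+s^2/n)^{-1/d}$.

If $\log K\ge C_1$, use Lemma 5 with $r=\lfloor(\log K/C_1)^{1/d}\rfloor$, noting that $r^d\le B\le n$. Otherwise use A2RP. This gives $\eta^*\le C(1+\log K)^{-1/d}$. The smaller of the two bounds is at most $CB^{-1/d}$.

For the lower bound, consider any split with price at most $K$ and overlap at most $s$. Let $r$ be the least integer with $J=r^d\ge C_3B$, where $C_3=3200\pi/\beta$. Then $J\le2^dC_3B\le c_0n$ if the constant $c$ in the theorem is small enough. Also,

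$$
2s/m\le4\sqrt{B/n}\le0.05h .
$$

Suppose that $\mathbb EM(D)\le0.1h$. By Lemma 4(ii), $\mathbb EM(Q-P)\le1.2h$. Apply Markov's inequality, then Lemma 3 with $Y(\mu)=M(\mu-P)$, and then (3) with $\delta=2/m$. We obtain

$$
\frac1{13}\le\Pr\{M(Q-P)\le1.3h\}\le K\Pr\{M(P_m-P)\le1.35h\}\le Ke^{-m(0.05h)^2/2}.
$$

Here $m(0.05h)^2/2=\beta J/(800\pi)\ge4B\ge4+\log K$. The right-hand side is thus at most $e^{-4}<1/13$, a contradiction.

It follows from Lemma 4(i) and (7) that

$$
0.1h<\mathbb EM(D)\le C\sqrt{rJ}\,\sqrt{\eta v/n}.
$$

Therefore $\eta\ge c/r\ge cB^{-1/d}$.

(ii) By (6), Lemma 3 applies to $Y(\mu)=d^{-1/4}\|\mu-P\|_*$. For $K=1$, it says that $Y(Q)+2s/m$ is stochastically at least as large as $Y(P_m)$. Taking $L^2$ norms gives

$$
\sqrt{(1+\eta)v/n}+4d^{1/4}s/n\ge\sqrt{2v/n}.
$$

This implies $\eta\ge1-Cs/\sqrt n$. □

**Corollary 2** *Assume (A2).*

(i) *Safe splits with overlap at most $s_n\le n/2$ can achieve $\eta\to0$ if and only if $s_n/\sqrt n\to\infty$. If $s_n=o(\sqrt n)$, then $\eta\to1$ for all such splits.*

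(ii) *Every partition with price $K$ satisfies $1+\log K\ge c\min\{\eta^{-d},n\}$.*

*Proof* Sufficiency in (i) follows from (8) and Theorem 3(i). For necessity, apply Theorem 4(i) along a subsequence on which $s_n^2/n$ is bounded. The last statement of (i) follows from Theorem 4(ii), since safety implies $\eta\le1$. Part (ii) is Theorem 4(i) with $s=0$. □

## 8 Summary and future work

In this paper, we quantify the cost of reducing bias through the way a sample is divided. For a nonatomic distribution, no partition chosen independently of the objective improves uniformly on a random one. For the uniform distribution, leaving only a small fraction $\eta$ of the added newsvendor bias requires either a logarithmic price of order $\eta^{-d}$ or an overlap of order $\sqrt{n\eta^{-d}}$, as long as $\eta^{-d}$ is at most a small multiple of $n$. Either resource alone suffices. A2RP-S uses overlap, and its bias never exceeds that of A2RP.

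The unfavorable problems depend on $n$, and the constant $\gamma$ in Theorem 2 is small. Our results are therefore consistent with the good performance of A2RP-B on the fixed test problems of [14]. We have not compared the procedures numerically.

Several questions remain. We do not know the sharp constants in Theorem 4, or whether its lower bound holds for splits with overlap when the price is computed over $\mathscr F_1$ only. It would also be useful to extend the trade-off to a growing number of replications and to rules that use limited information about $f$.
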